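# Perfect Recall for Asynchronous Agents: Go-Betweens and the Decidability Frontier for Distributed Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

In an asynchronous multi-agent system, strategies can deadlock, scheduling can be unfair, and an agent may either pick an event or leave the pick to its partners. Jamroga, Penczek, and Sidoruk gave a semantics of memoryless ability that accounts for all three. We determine when this semantics can be model checked if every agent remembers the events in which it took part. We consider *distributed goals*. They combine a global invariant, a conjunction or disjunction of local next-free LTL formulas, and a positive Boolean combination of local recurrence properties of the coalition. For every architecture without isolated agents, model checking is decidable if and only if there is no *go-between*, a simple pattern of indirect synchronization between two coalition members. The criterion is the same for proactive opponents, reactive opponents, and strategic fairness. In the decidable cases finite memory suffices, and the complexity is a tower of exponentials whose height is the nesting depth of the architecture, up to an additive constant.

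## 1 Introduction

**Strategic ability and memory.** The formula $\langle\!\langle A\rangle\!\rangle\gamma$ of alternating-time temporal logic says that coalition $A$ can enforce $\gamma$ (Alur, Henzinger, and Kupferman 2002). Realistic agents see only part of the system and remember what they have seen. For such agents, model checking is undecidable (Peterson and Reif 1979; Dima and Tiplea 2011). In synchronous systems, decidability returns under hierarchical information (Pnueli and Rosner 1990; Berwanger, Mathew, and van den Bogaard 2018) or public actions (Belardinelli et al. 2017). The decidable synchronous architectures have been characterized for global specifications (Finkbeiner and Schewe 2005) and for conjunctions of local ones (Madhusudan and Thiagarajan 2001).

**Asynchronous agents.** Asynchronous multi-agent systems (AMAS) are networks of automata that synchronize on shared events (Jamroga et al. 2018). Jamroga, Penczek, and Sidoruk (2021) found that strategic reasoning over them has unintended side effects, and repaired the semantics. They made deadlocks visible, and added optional assumptions of opponent-reactiveness and strategic fairness. They also introduced *explicit control*, which lets an agent listen for a set of events instead of choosing one. Their results concern memoryless strategies, and perfect recall was left for future work. Gurov et al. (2024) later gave model reductions for agents with memory. A reduction, however, does not tell us whether the reduced problem can be solved.

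**Contribution.** We answer this question for distributed goals and agents that recall their own events. An *architecture* says which groups of agents may synchronize, who is in the coalition, and which members are *speakers*, that is, always choose a single event. The other members are *listeners*. We assume that no agent is isolated, and prove three results.

First, model checking is decidable exactly for the architectures without a go-between, in each of the three execution semantics (Theorem 4.2). The decidable class contains arbitrarily large coalitions with pairwise incomparable information, private actions, and private opponents. Secondly, the complexity of a decidable architecture is determined by its nesting depth, up to a constant number of exponentials (Theorem 6.1). Thirdly, some restriction on goals is necessary: for arbitrary next-free LTL, two coalition members always suffice for undecidability (Proposition 6.2).

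One consequence is that explicit control has a side effect of its own. A coalition of all the agents can be verified on every topology if all of them are speakers. Letting one agent listen makes the problem undecidable already for three agents in a line.

**Related approaches.** Asynchronous LTL synthesis is undecidable once two processes are to be synthesized (Schewe and Finkbeiner 2006). The model closest to ours is that of Madhusudan and Thiagarajan (2002), who obtain decidability by restricting both specifications and strategies. In particular, their strategies may use the length of a local history, but not its content. We leave strategies unrestricted.

Another line of work gives agents *causal memory*, so that each synchronization reveals the entire past of the participants. Control is then decidable on trees and tree-like architectures (Genest et al. 2013; Muscholl and Walukiewicz 2014; Lehaut, Muscholl, and Piterman 2026), and undecidable in general (Gimbert 2022). In an AMAS a synchronization reveals only the event, so those results do not apply. To our knowledge, no decidability frontier was known for AMAS.

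## 2 Models of Multi-agent Systems

We write $\Sigma^\infty$ for the finite and infinite words over $\Sigma$, $\lambda$ for the empty word, and $w|_I$ for the projection of $w$ on $I\subseteq\Sigma$. A subset of $\Sigma^\infty$ is *regular* if its finite part is regular and its infinite part is $\omega$-regular.

**Definition 2.1 (AMAS with explicit control; Jamroga, Penczek, and Sidoruk 2021).** An AMAS has a finite set $\mathit{Agt}$ of agents. Each agent $i$ has:

- finite sets $L_i$ of local states and $\mathit{Evt}_i$ of events, and an initial state $\iota_i$;
- for each $l\in L_i$, a nonempty *repertoire* $R_i(l)$ of *choices*, which are nonempty subsets of $\mathit{Evt}_i$;
- a partial transition function $T_i$, with $T_i(l,\alpha)$ defined iff $\alpha\in\bigcup R_i(l)$;
- its own propositions $PV_i$, with a valuation on $L_i$.

The *owners* of $\alpha$ are the agents $i$ with $\alpha\in\mathit{Evt}_i$. An event is executed jointly by its owners, while the other agents stay where they are.

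We put $\mathit{Evt}_K=\bigcup_{i\in K}\mathit{Evt}_i$ and abbreviate $w|_{\mathit{Evt}_i}$ to $w|_i$. It is customary to require that some event be executable in every reachable global state. Our algorithm does not need this, and our reductions respect it.

**Definition 2.2 (Architecture).** An *architecture* is a tuple $\mathcal A=(\mathit{Agt},\mathcal G,A,\mathit{Sp})$ with $\mathit{Sp}\subseteq A\subseteq\mathit{Agt}$. Here $\mathcal G$ is a family of nonempty sets of agents, called *groups*, that includes all singletons. An AMAS *fits* $\mathcal A$ if the owners of each event form a group, and all choices of agents in $\mathit{Sp}$ are singletons.

Agents in $\mathit{Sp}$ are *speakers*, those in $A\setminus\mathit{Sp}$ are *listeners*, and the rest are *opponents*. Listeners and opponents are *flexible*. An agent is *isolated* if its only group is its singleton.

**Example 2.3 (Voting).** In the *booth* architecture, voters $v_1,v_2$ use a ballot machine $ebm$. The non-singleton groups are $\{v_1,ebm\}$ and $\{v_2,ebm\}$, and all three agents are in the coalition.

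In the *federation* architecture, the coalition consists of clerks, all of them listeners, divided into districts. The clerks of each district form a group, and so do all the clerks together. Each clerk also serves its own voters. They are opponents, and each of them forms a group with that clerk only.

## 3 Reasoning About Abilities with Perfect Recall

### 3.1 Strategies and Outcomes

A *history* of $i$ is a finite word that labels a path of $T_i$ from $\iota_i$. A *strategy* $\sigma_i$ maps each history to a choice in the repertoire of its last state. Thus an agent recalls its own events, and does not notice the steps in which it takes no part.

**Definition 3.1 (Runs).** Let $K\subseteq\mathit{Agt}$, and fix strategies $\sigma$ for $K\cap A$. A *run of $K$* is a word $\rho\in\mathit{Evt}_K^\infty$ such that, for each $i\in K$, the word $\rho|_i$ labels a path of $T_i$ from $\iota_i$. For $i\in A$ we also require $\alpha\in\sigma_i(h)$ for each prefix $h\alpha$ of $\rho|_i$.

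Agent $i$ is *stopped* in $\rho$ if $\rho|_i$ is finite. A stopped coalition member *offers* the events in $\sigma_i(\rho|_i)$. A stopped opponent offers those in $\bigcup R_i(l)$, where $l$ is its last state. An event is *pending* if all its owners belong to $K$, are stopped, and offer it.

**Definition 3.2 (Outcomes).** A run of $\mathit{Agt}$ is an *outcome*

- in semantics **Std**, if it is infinite, or the opponents have choices in their last states such that, given the coalition's last choices, no event is chosen by all its owners;
- in semantics **React**, if it is infinite or has no pending event;
- in semantics **SCF**, if it has no pending event.

These are the undeadlocked, opponent-reactive, and strategically concurrency-fair outcomes of Jamroga, Penczek, and Sidoruk (2021), with silent steps erased. Here a silent step is available when the coalition's current choices extend to a blocking tuple.

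Next-free LTL formulas are evaluated on the sequence of global states of an outcome, repeating the last state if there is one. They are invariant under stuttering, so erasing silent steps is harmless. For the same reason, the value of a formula over $PV_i$ depends only on $\rho|_i$. We write $S\models\langle\!\langle A\rangle\!\rangle\gamma$ if $A$ has *winning* strategies in the AMAS $S$, that is, strategies all of whose outcomes satisfy $\gamma$.

**Lemma 3.3 (Completion).** Every run $\rho$ of $K$ can be turned into a run without pending events by inserting events whose owners all belong to $K$ and are stopped in $\rho$. In particular, every finite run of $\mathit{Agt}$ is a prefix of an outcome in each semantics.

*Proof.* List those events cyclically. Once the stopped agents have made their last moves in $\rho$, alternate between taking the next step of $\rho$, if any, and executing the next listed event, if possible. An event pending in the limit would have been executed at one of its turns. Finally, a run of $\mathit{Agt}$ without pending events is an outcome in all three semantics. ∎

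### 3.2 Distributed Goals

A *recurrence formula* is one whose models are recognized by a deterministic Büchi automaton. Examples are $\mathrm Gp$, $\mathrm Fp$, $p\,\mathrm U\,q$, $\mathrm{GF}p$, and $\mathrm G(p\to\mathrm Fq)$.

**Definition 3.4 (Distributed goal).** A *distributed goal* is a formula $\mathrm G\psi\wedge\Gamma\wedge\beta$, where:

- $\psi$ is a Boolean formula over the propositions of all agents;
- $\Gamma$ is $\bigwedge_{i\in\mathit{Agt}}\gamma_i$ or $\bigvee_{i\in\mathit{Agt}}\gamma_i$, for next-free LTL formulas $\gamma_i$ over $PV_i$;
- $\beta$ is $\bigwedge_{\kappa=1}^m\bigvee_{i\in A}\beta_{\kappa,i}$, for $m\ge0$ and next-free recurrence formulas $\beta_{\kappa,i}$ over $PV_i$.

Recurrence formulas are closed under disjunction. Hence every positive Boolean combination of local recurrence formulas of the coalition can be written as some $\beta$.

The problem $\mathrm{MC}(\mathcal A)$ asks whether $S\models\langle\!\langle A\rangle\!\rangle\gamma$, given an AMAS $S$ that fits $\mathcal A$ and a distributed goal $\gamma$.

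## 4 Go-Betweens and Why They Hurt

### 4.1 The Criterion

**Definition 4.1 (Go-between).** A *go-between* for $i,j\in A$ is a sequence of groups $G_0,\dots,G_k$ with $i\in G_0$ and $j\in G_k$, such that:

1. any two consecutive groups share a flexible agent;
2. no group in the sequence contains both $i$ and $j$;
3. no speaker occurs at two positions of the sequence.

Intuitively, the flexible agents along the sequence can compare what $i$ and $j$ do, at a pace that neither of them observes. A common speaker would fix the pace, which is the reason for condition 3.

**Theorem 4.2.** Let $\mathcal A$ have no isolated agents, and fix any of the semantics Std, React, and SCF.

1. If $\mathcal A$ has a go-between, then $\mathrm{MC}(\mathcal A)$ is undecidable, even for goals $\mathrm Fp$.
2. Otherwise $\mathrm{MC}(\mathcal A)$ is decidable, uniformly in $\mathcal A$. Whenever winning strategies exist, finite-state ones exist and can be computed.

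We prove part 1 in Section 4.2 and part 2 in Section 5.

**Example 4.3 (Voting).** If all agents are speakers, then nobody is flexible and there is no go-between, whatever the groups are. This covers the booth with simple choices. If the machine becomes a listener, then $\{v_1,ebm\},\{v_2,ebm\}$ is a go-between.

The federation has no go-between, because deleting the groups that contain two given clerks disconnects them. Its information is not hierarchical, and its actions are not public. Finally, no architecture with just two agents has a go-between.

### 4.2 Undecidability

Our reductions use two kinds of auxiliary agents. A *bystander* has one state and one choice, which contains all the events used in its groups. A *frozen* agent has one state and the single choice $\{\delta\}$, for a fresh event $\delta$. This event is owned by a non-singleton group and occurs in no choice of its other owners, bystanders included. So a frozen agent never moves. Freezing is the only reason why we exclude isolated agents.

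*Proof of Theorem 4.2(1).* Take a go-between $G_0,\dots,G_k$ that is shortest over all pairs $i,j$. Then $k\ge1$, and minimality has three consequences.

- Agent $i$ occurs only in $G_0$, and $j$ only in $G_k$. Otherwise we could truncate the sequence.
- Non-consecutive groups share no flexible agent. Otherwise we could skip the groups between them.
- No inner group $G_l$ contains a speaker $s$. Otherwise $G_0,\dots,G_l$ would be a go-between for $i$ and $s$.

Pick flexible agents $o_l\in G_{l-1}\cap G_l$ for $1\le l\le k$. They are distinct, differ from $i$ and $j$, and occur in no other group of the sequence.

We reduce from Post's correspondence problem: given nonerasing morphisms $h_1,h_2:\Sigma^*\to\Delta^*$, is $h_1(x)=h_2(x)$ for some $x\in\Sigma^+$? The encoding follows the classical one for two-tape automata (Fischer and Rosenberg 1968). Group $G_0$ owns events $(0,a)$ for $a\in\Sigma\cup\{\#\}$. For $l\ge1$, group $G_l$ owns events $(l,b)$ for $b\in\Delta\cup\{\#\}$.

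- The *writers* are $i$, $j$, and the speakers in $G_0\cup G_k$. Each lies in exactly one group of the sequence. It has one state, with a singleton choice for each event of that group.
- Each $o_l$ with $l\ge2$ is a *relay*. It accepts any $(l,b)$, passes it on as $(l-1,b)$, and repeats.
- Agent $o_1$ is the *judge*. It starts with one of two private events, which fixes $t\in\{1,2\}$. It then repeatedly accepts any $(0,a)$. For $a\in\Sigma$, it reads $|h_t(a)|$ letters from $G_1$ and compares them with $h_t(a)$. For $a=\#$, it reads one letter, compares it with $\#$, and finishes. If all comparisons succeeded and some letter of $\Sigma$ was read, it finishes in a sink labeled $p$. Any failure leads to an unlabeled sink. Both sinks have private loops.

The relays and the judge have one choice per state, containing all the events available there. The other members of the groups are bystanders, and all remaining agents are frozen. The AMAS fits $\mathcal A$. Only writers have anything to decide, and a writer's strategy amounts to one infinite word.

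Suppose that $x$ is a solution. Let the writers in $G_0$ spell $x\#^\omega$, and those in $G_k$ spell $h_1(x)\#^\omega$. Until the judge finishes, some event is always chosen by all its owners. Indeed, the writers of each group agree, and when the judge waits for $G_1$, the nearest full relay can move, or else the writers of $G_k$ can. Opponents have no other choices, so no outcome ends before the judge finishes. Each relay stores one letter, so only boundedly many steps can occur without the judge. Hence every outcome reaches $p$.

Conversely, suppose that the coalition wins, with $i$ and $j$ spelling $u$ and $u'$. By Lemma 3.3, each value of $t$ occurs in some outcome, and that outcome reaches $p$. So $u$ begins with $x\#$ for some $x\in\Sigma^+$, and $u'$ begins with both $h_1(x)\#$ and $h_2(x)\#$. Thus $h_1(x)=h_2(x)$. ∎

**Discussion.** Under React and SCF, only the union of an opponent's choices matters, so they can be split into singletons. For these two semantics, the case $\mathit{Sp}=A$ of Theorem 4.2 therefore also classifies the original AMAS of Jamroga et al. (2018), in which every choice is a single event.

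## 5 Without Go-Betweens, Verification Works

Fix an architecture without go-betweens, an AMAS that fits it, a goal, and a semantics. We summarize larger and larger sets of flexible agents by automata, and treat the speakers last.

We use standard closure and determinization results for automata. We also use the theorems of Büchi and Rabin (see Thomas 1997). They say that satisfiability of monadic second-order logic (MSO) is decidable over labeled words and over labeled full trees of fixed finite degree. Moreover, a satisfiable formula has a computable model that is finite or ultimately periodic in the first case, and finite-state in the second.

### 5.1 The Shape of the Architecture

A group is *scripted* if it contains a speaker, and an event is scripted if its group of owners is. The unscripted groups partition the flexible agents into connected components, called *clusters*.

**Lemma 5.1.**

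1. Any two scripted groups that meet the same cluster share a speaker.
2. A scripted group that meets a cluster contains all its listeners.
3. Every connected family of unscripted groups has a member that contains all the listeners occurring in the family.

*Proof.* (1) Join the two groups by unscripted groups inside the cluster. If they share no speaker, this is a go-between for a speaker of the first and a speaker of the second.

(2) Suppose that the group contains speaker $s$ and omits listener $j$. Join it to $j$ by unscripted groups. This is a go-between for $s$ and $j$.

(3) Take a member $G$ with $G\cap A$ maximal under inclusion. Suppose that some listener of the family lies outside $G$. Take a shortest chain $G=G_0,\dots,G_k$ of intersecting members such that $G_k$ contains a listener $j\notin G$. By maximality, some listener $i\in G$ is not in $G_k$. Since $j$ occurs only in $G_k$, the chain is a go-between. ∎

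### 5.2 Blocks and Labels

**Definition 5.2 (Block).** A *block* is a pair $(K,I)$, with $K\subseteq\mathit{Agt}$ and an *interface* $I\subseteq\mathit{Evt}_K$, such that:

- each event of $\mathit{Evt}_K\setminus I$ has all its owners in $K$;
- each listener in $K$ owns every event of $I$.

A run of a set $K$ is *live* if some listener in $K$ is not stopped. Under SCF, a run is *settled* if it has no pending event. Under Std and React, all runs count as settled. Let $\Gamma_K$ be $\Gamma$ restricted to the agents in $K$, and put $\beta_{0,i}=\mathit{false}$. We attach *labels* from a finite set to the runs of $K$.

- A run that is not live has one label, its *record*. For each $i\in K$, the record gives the values of $\gamma_i$ and all $\beta_{\kappa,i}$, and says whether $i$ is stopped. For a stopped agent it also gives the last state and, if $i\in A$, the last choice.
- A settled live run has label $\kappa\in\{0,\dots,m\}$ whenever it falsifies $\beta_{\kappa,i}$ for all $i\in K\cap A$. It has label $\mathsf{bad}$ if it falsifies $\Gamma_K$.
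- Other runs have no labels.

For $w\in I^\infty$, let $\Lambda^{K,I}_\sigma(w)$ be the set of labels of the runs $\rho$ of $K$ with $\rho|_I=w$.

Labels of runs of $\mathit{Agt}$ determine who wins. Call $\mathsf{bad}$ and $1,\dots,m$ *losing*. Call a record losing if it describes an outcome that falsifies $\Gamma\wedge\beta$, or a finite run whose last state falsifies $\psi$. Both conditions can be read off the record. A live run is an outcome iff it is settled. Together with Lemma 3.3, this gives:

$$\sigma\text{ is winning}\iff\text{no run of }\mathit{Agt}\text{ has a losing label.}\tag{1}$$

**Lemma 5.3 (Composition).** Let $K$ be the disjoint union of $K_1,\dots,K_r$. Let $P\subseteq\mathit{Evt}_K$ and $I_l=P\cap\mathit{Evt}_{K_l}$, and suppose that each $(K_l,I_l)$ is a block. There is a computable monotone function $\Phi$ such that, for all $\sigma$ and $v\in P^\infty$,

$$\Lambda^{K,P}_\sigma(v)=\Phi\big(\Lambda^{K_1,I_1}_\sigma(v|_{I_1}),\dots,\Lambda^{K_r,I_r}_\sigma(v|_{I_r})\big).$$

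*Proof.* A run of $K$ over $v$ projects to runs $\rho_l$ of the parts over $v|_{I_l}$. Conversely, any such runs can be merged, because each event outside $P$ belongs to just one part. Before each letter of $v$, insert the unused events that precede it in the $\rho_l$. Interleave any remaining tails in round-robin order.

The merged run is live iff some $\rho_l$ is. Consider an event with an owner in a live part. Either all its owners lie in that part, or it belongs to the interface and is owned by a listener who is not stopped. So, under SCF, the merged run is settled iff the live parts are settled and the records of the other parts jointly show no pending event.

A *selection* picks one label from each argument of $\Phi$. Under SCF, call it *quiet* if its records jointly show no pending event. In the other semantics, every selection is quiet. Let $\Phi$ return:

- the combined record of every selection that consists of records;
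- $\kappa$, if some quiet selection contains $\kappa$, and each of its entries is $\kappa$ or a record falsifying all its formulas $\beta_{\kappa,i}$;
- $\mathsf{bad}$, if some quiet selection consists of records and labels $0,\mathsf{bad}$, is not made of records alone, and falsifies $\Gamma_K$.

In the last case, an entry is *false* if it is $\mathsf{bad}$ or a record falsifying $\Gamma_{K_l}$. The selection falsifies a conjunction if some entry is false, and a disjunction if all are. By the preceding paragraph, these are exactly the labels of the merged runs. ∎

### 5.3 Finite Presentations

We now replace the listeners of a block by one controller that sees only the interface. Given a finite set $C$ of *commands*, a *controller* is a function $f:I^*\to C$. It annotates $w=a_1a_2\dots$ as

$$f[w]=f(\lambda)\,a_1\,f(a_1)\,a_2\,f(a_1a_2)\dots,$$

ending with a command if $w$ is finite.

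**Definition 5.4 (Presentation).** A *presentation* of a block $(K,I)$ consists of a set $C$ and a regular language $\mathcal L_\tau$ of annotated words for each label $\tau$. With $\Lambda_f(w)=\{\tau\mid f[w]\in\mathcal L_\tau\}$, we require:

- **P1.** For every $\sigma$ there is $f$ with $\Lambda_f(w)\subseteq\Lambda^{K,I}_\sigma(w)$ for all $w\in I^\infty$.
- **P2.** For every $f$ there is $\sigma$ with $\Lambda^{K,I}_\sigma(w)\subseteq\Lambda_f(w)$ for all $w\in I^\infty$. If $f$ is finite-state, a finite-state $\sigma$ can be computed.
- **P3.** If $K$ contains a listener, then no language of a record contains an infinite word, and the infinite parts of $\mathcal L_0,\dots,\mathcal L_m$ are recognized by co-Büchi automata.

Two kinds of blocks have *basic* presentations, for which P1 and P2 hold with equality.

If $K$ consists of opponents, we take a single command. The runs with a given label form a regular language, and so do their projections on $I$.

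If $K=\{i\}\subseteq A$ and $I=\mathit{Evt}_i$, the commands are the memoryless strategies of $i$. Controller $f$ stands for the strategy that applies $f(h)$ to the last state of $h$. The only possible run over $w$ is $w$ itself, and an automaton can check it and its labels. P3 holds because the $\beta_{\kappa,i}$ are recurrence formulas.

**Lemma 5.5 (Product).** In Lemma 5.3, let $(K,P)$ be a block of flexible agents that contains a listener. From presentations of the parts that contain listeners, one can compute a presentation of $(K,P)$.

*Proof.* Use basic presentations for the parts without listeners. Every part with a listener has $I_l=P$. Take tuples of commands, so that a controller for $K$ is a tuple of controllers for the parts. Define the languages by applying $\Phi$. They are regular, and monotonicity gives P1 and P2.

For P3, let $v$ be infinite. The parts with listeners yield no records, so $\Phi$ returns none. It returns $\kappa$ iff all those parts yield $\kappa$ and the opponent parts have a quiet selection of records. An event owned only by opponents is not in $P$, and hence lies within one part. So the second condition says that each opponent part has a settled run over $v|_{I_l}$.

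By Lemma 3.3, this holds iff the part has any run over $v|_{I_l}$, since the inserted events are not in $P$. An automaton with all states accepting checks this by guessing the run from one interface event to the next. Co-Büchi languages are closed under intersection, and P3 follows. ∎

### 5.4 Hiding Events

The main step is to shrink the interface. Infinitely many histories then look alike from outside, and we must keep boundedly many representatives. Redirecting histories to representatives creates new infinite paths, which could carry new labels. The next lemma tells us how to choose representatives so that they do not.

An infinite sequence of priorities from $\{0,\dots,p\}$ is *accepting* if the least priority occurring infinitely often is even. For a finite sequence $u$, let $J_k(u)$ be the set of positions of priority $k$ that come after all positions of smaller priority. Put

$$sc_k(u)=\begin{cases}\sum_{t\in J_k(u)}2^{-t}&\text{for even }k,\\[2pt]-|J_k(u)|&\text{for odd }k.\end{cases}$$

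The *score* of $u$ is $sc(u)=(sc_0(u),\dots,sc_p(u))$. Scores are ordered lexicographically.

**Lemma 5.6 (Pruning).** Let $\pi_1\pi_2\dots$ be accepting. Let $u_0,u_1,\dots$ satisfy $|u_n|=n$ and $sc(u_{n+1})\ge sc(u_n\pi_{n+1})$ for all $n$. If every finite prefix of an infinite sequence $u$ is a prefix of infinitely many $u_n$, then $u$ is accepting.

*Proof.* Let $e$ be the least priority that occurs infinitely often among the $\pi_n$. It is even. Appending a priority above $e$ leaves coordinates $0,\dots,e$ of the score unchanged. Appending $e$ increases coordinate $e$ and leaves the earlier ones unchanged. So the scores of the $u_n$, truncated after coordinate $e$, eventually never decrease, and they increase infinitely often.

Let $k$ be the first coordinate that is not eventually constant. Then $sc_k(u_n)$ is eventually nondecreasing and increases infinitely often. Nonpositive integers cannot do this, so $k$ is even. The values converge to some $x>0$, and $sc_k(u_n)<x$ for all large $n$.

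Choose $N$ with $2^{-N}<x/2$. For large $n$ we have $sc_k(u_n)>2^{-N}$, so $J_k(u_n)$ contains a position at most $N$. Hence these $u_n$ have no priority below $k$ after position $N$, and neither does $u$.

Suppose that $k$ occurs finitely often in $u$. Then all long prefixes of $u$ have the same value $y$ of $sc_k$. If $M$ and $n$ are large and $u_n$ agrees with $u$ on the first $M$ positions, then

$$y\le sc_k(u_n)\le y+2^{-M}.$$

Such $n$ exist for all large $M$, so $x=y$. But then $sc_k(u_n)\ge x$ for arbitrarily large $n$, a contradiction. Thus $k$ is the least priority occurring infinitely often in $u$. ∎

**Lemma 5.7 (Hiding).** Let $(K,I)$ and $(K,P)$ be blocks, where $I\subseteq P$ and $K$ contains a listener. From a presentation of $(K,P)$ one can compute a presentation of $(K,I)$.

*Proof.* Put $H=P\setminus I$. Determinize the given languages and take their product. We obtain a complete deterministic automaton $\mathcal D$ over $C\times P$, with states $Q$ and initial state $q_0$. The labels of a finite word depend on the state reached and the final command. An infinite word has label $\mathsf{bad}$ iff it satisfies a parity condition on $Q$. By P3, it has label $\kappa$ iff it visits a set $F_\kappa\subseteq Q$ finitely often, and it has no other labels.

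*Summaries.* A *piece* is a function $g:H^*\to C$. Start $\mathcal D$ in state $q$, with the commands supplied by $g$. Each word $xa\in H^*I$ gives an *exit* $(a,q',\pi,X)$. Here $q'$ is the state reached, $\pi$ is the least priority of a state entered, and $X$ is the set of those $\kappa$ for which no state of $F_\kappa$ was entered.

The *summary* of $g$ from $q$ consists of its set of exits and its set of *final labels*. The latter are the labels that $\mathcal D$ assigns from $q$ to the words $g[x]$ with $x\in H^\infty$. There are finitely many possible summaries. Having a given summary is an MSO property of the labeled tree $g$. By Rabin's theorem, we can compute the summaries that are realized from $q$, and fix a finite-state witness for each.

*The new presentation.* A *slot* is a pair $(q,B)$ with $q\in Q$ and $B\subseteq\{0,\dots,m\}$. A new command consists of a set $Z\subseteq\{0,\dots,m\}$ and, for each slot $(q,B)$, a summary realized from $q$.

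A *thread* along an annotated word starts in $(q_0,\emptyset)$. To read $a\in I$ from slot $(q,B)$, it takes an exit $(a,q',\pi,X)$ of the summary that the current command gives to that slot. It then moves to

$$\big(q',\,(B\cap X)\cup Z\big).\tag{2}$$

A finite word has label $\tau$ if some thread ends in a slot whose summary, in the last command, has $\tau$ as a final label. An infinite word has label $\mathsf{bad}$ if the priorities of some thread are accepting. It has label $\kappa$ if some thread has $\kappa\in X$ at almost all steps. It has no other labels. These languages are regular and satisfy P3.

For a controller $f$ over $P$, let $\Lambda^{\downarrow}_f(w)$ be the union of $\Lambda_f(v)$ over all $v$ with $v|_I=w$. The set $\Lambda^{K,I}_\sigma(w)$ is the corresponding union of the sets $\Lambda^{K,P}_\sigma(v)$. So it suffices to translate between old controllers $f$ and new controllers $f'$.

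*P2: from $f'$ to $f$.* The controller $f$ maintains a thread. At the start, and after each interface event, it looks up the summary that $f'$ gives to the current slot. It follows the witness of that summary until the next interface event, and then updates the slot by (2). Every $v$ thus induces a thread that certifies the labels of $f[v]$. Hence $\Lambda^{\downarrow}_f(w)\subseteq\Lambda_{f'}(w)$. If $f'$ is finite-state, so is $f$.

*P1: from $f$ to $f'$.* By induction on $w\in I^*$, we declare some slots *occupied*. Each occupied slot $s=(q,B)$ gets a *representative* $r(w,s)\in(H^*I)^*$ that projects to $w$ and, under $f$, leads $\mathcal D$ to $q$. Initially only $(q_0,\emptyset)$ is occupied, with representative $\lambda$.

The command $f'(w)$ gives each occupied slot $s$ the summary of the piece $x\mapsto f(r(w,s)x)$. The other slots get arbitrary realized summaries. The set $Z$ consists of those $\kappa$ that belong to $B$ for no occupied slot $(q,B)$.

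For $a\in I$, the *candidates* are the words $r(w,s)xa$ with $s$ occupied and $x\in H^*$. Each has an exit, and hence a slot by (2). Its priority sequence is that of its *parent* $r(w,s)$, followed by the priority of the exit. A slot is occupied at $wa$ if it has a candidate. Its representative is a candidate of maximal score. The maximum exists because there are finitely many priority sequences of a given length.

We claim that $\Lambda_{f'}(w)\subseteq\Lambda^{\downarrow}_f(w)$. Threads along $f'[w]$ visit only occupied slots. For finite $w$, the claim therefore follows from the definition of final labels.

Let $w$ be infinite, with prefixes $w_n$. The representatives along $w$ form a tree with finite levels. Every infinite branch of this tree spells some $v$ with $v|_I=w$.

Suppose that a thread $s_0,s_1,\dots$ has accepting priorities $\pi_1\pi_2\dots$. Let $u_n$ be the priority sequence of $r(w_n,s_n)$. The next exit of the thread comes from a candidate for $s_{n+1}$ with sequence $u_n\pi_{n+1}$. Hence $sc(u_{n+1})\ge sc(u_n\pi_{n+1})$. By König's lemma, some branch has infinitely many of the $r(w_n,s_n)$ below each of its nodes. By Lemma 5.6, its priorities are accepting. Thus $\mathsf{bad}\in\Lambda^{\downarrow}_f(w)$.

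Suppose finally that a thread has $\kappa\in X$ from some step on. If $\kappa\in Z$ at a later step, then the thread keeps $\kappa$ in its set $B$ forever, so $\kappa$ never belongs to $Z$ again. In either case, $\kappa\notin Z$ from some level $n_1$ on. Every later level therefore has a representative with $\kappa\in B$. By (2), all the exits on its branch from level $n_1$ have $\kappa\in X$. König's lemma gives an infinite branch with the same property. Thus $\kappa\in\Lambda^{\downarrow}_f(w)$. ∎

**Proposition 5.8.** One can compute a presentation of every block $(K,I)$ of flexible agents.

*Proof.* We use induction on the number of listeners. If there are none, take the basic presentation. Otherwise, let $P$ consist of the events owned by all the listeners of $K$. Then $I\subseteq P$, and $(K,P)$ is a block. The owner sets of the events in $\mathit{Evt}_K\setminus P$ are unscripted groups inside $K$. They partition $K$ into connected components $K_l$, and each $(K_l,P\cap\mathit{Evt}_{K_l})$ is a block.

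If $K$ has one listener $j$, then $P=\mathit{Evt}_j$ and $\{j\}$ is a component. All the components then have basic presentations. If $K$ has several listeners, no component contains them all. Otherwise Lemma 5.1(3) would give an event outside $P$ that they all own. So the induction hypothesis applies to each component. In both cases, apply Lemma 5.5 and then Lemma 5.7. ∎

**Discussion.** A controller that sees the common events and prescribes private behavior is the idea behind the common information approach (Nayyar, Mahajan, and Teneketzis 2013). Genest et al. (2013) and Muscholl and Walukiewicz (2014) also summarize behavior between synchronizations. Representatives are usually chosen by least rank in a progress measure, as in the latter paper or in Bollig et al. (2026). That requires the parity objective to hold on all paths. Our blocks may fail along some interface words, because another block deadlocks there or satisfies another disjunct, and the set of such words need not be regular. Scores depend only on the past, so they work for all interface words at once. Their even coordinates adapt the profile order for Büchi automata (Kähler and Wilke 2008; Fogarty et al. 2015). The sets $B$ and $Z$ implement the breakpoints of Miyano and Hayashi (1984).

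### 5.5 Adding the Speakers

Speakers can link clusters in any topology, including cycles. What helps is that their strategies fix a single partially ordered execution, of which every run uses an initial part.

Let $P$ be the set of scripted events. Partition $\mathit{Agt}$ into *parts* $K_l$, namely the clusters and the individual speakers, and put $I_l=P\cap\mathit{Evt}_{K_l}$. By Lemma 5.1(2), each $(K_l,I_l)$ is a block. By Lemma 5.1(1), any two events of one $I_l$ have a speaker as a common owner.

Fix strategies of the speakers. A *script* is a run $z\in P^\infty$ of $\mathit{Sp}$ with no $\alpha\in P$ such that all the speakers owning $\alpha$ are stopped and offer it. A script exists, since we can try the events cyclically as in Lemma 3.3.

A set $Y$ of positions of $z$ is *initial* if, with each position, it contains all earlier positions whose events share a speaker with it. Let $z_Y$ be the subword at $Y$. Then $z_Y|_{I_l}$ is a prefix of $z|_{I_l}$, possibly the whole word.

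**Lemma 5.9.** Let $z$ be a script and $y$ a run of $\mathit{Sp}$. There is an initial set $Y$ with $y|_{I_l}=z_Y|_{I_l}$ for all $l$.

*Proof.* The histories allowed by the strategy of a speaker $s$ are the prefixes of one infinite word. We show that $y|_s$ is a prefix of $z|_s$ for all $s$, by induction on the finite prefixes $y'\alpha$ of $y$.

Suppose that $\alpha$ occurs more often in $z$ than in $y'$. Then, for each speaker $s$ owning $\alpha$, the word $z|_s$ is longer than $y'|_s$, and so it extends $(y'|_s)\alpha$. Otherwise, $z|_s=y'|_s$ for all these speakers. They all offer $\alpha$, which is impossible in a script.

For each $\alpha$, put into $Y$ its earliest occurrences in $z$, as many as there are in $y$. On the events of a speaker $s$, this selects exactly the prefix $y|_s$. Hence $Y$ is initial, and occurrences that share a speaker are ordered alike in $y$ and $z_Y$. This covers every pair of occurrences from one $I_l$. ∎

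*Proof of Theorem 4.2(2).* Take basic presentations for the speakers, and use Proposition 5.8 for the clusters. Let $\Phi$ be given by Lemma 5.3 for this partition. A *plan* is a word $z\in P^\infty$ together with a command of part $l$ for each finite prefix of each $z|_{I_l}$. A plan is *good* if:

- (a) $z$ is a script for the choices made by the speakers' commands;
- (b) for every initial set $Y$, applying $\Phi$ to the label sets of the annotated prefixes $z_Y|_{I_l}$ gives no losing label.

A plan can be written as a word over a finite alphabet. It starts with a tuple of commands, and each event carries the next commands of the parts that it involves. Both conditions are expressible in MSO. By Büchi's theorem, we can decide whether a good plan exists, and if so find a finite or ultimately periodic one. It remains to show that a good plan exists iff the coalition wins.

Let $\sigma$ be winning. Take a script for $\sigma$ and annotate it with controllers given by P1, using the exact correspondence for speakers. Then (a) holds. By monotonicity and Lemma 5.3, the labels in (b) belong to $\Lambda^{\mathit{Agt},P}_\sigma(z_Y)$. By (1), none of them is losing.

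Conversely, take a good plan. Let $f_l(w)$ be the command at the prefix of $z|_{I_l}$ of length $|w|$, or a fixed command if there is no such prefix. Obtain $\sigma$ by P2, again using the exact correspondence for speakers. By (a), $z$ is a script for $\sigma$. Let $\rho$ be a run of $\mathit{Agt}$. Then $y=\rho|_P$ is a run of $\mathit{Sp}$. With $Y$ from Lemma 5.9,

$$\Lambda^{\mathit{Agt},P}_\sigma(y)=\Phi\big((\Lambda^{K_l,I_l}_\sigma(y|_{I_l}))_l\big)\subseteq\Phi\big((\Lambda_{f_l}(z_Y|_{I_l}))_l\big).$$

By (b) and (1), $\sigma$ is winning. For a finite or ultimately periodic plan, the $f_l$ are finite-state, and hence so is $\sigma$. ∎

**Discussion.** The proof uses $\psi$ only as a set of global states, and it works from any initial state. Suppose that each strategic modality starts with empty histories. Then $\psi$ may itself contain modalities with distributed goals, provided that their coalitions have no go-betweens. Such formulas are evaluated bottom-up.

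## 6 The Cost of Listening and the Limits on Goals

### 6.1 Complexity

The *depth* of an architecture is the largest $d\ge0$ for which there are unscripted groups with

$$G_1\cap A\supsetneq\dots\supsetneq G_d\cap A\neq\emptyset.$$

A coalition of speakers has depth 0. A federation has depth at most 3, however many clerks and districts it contains.

**Theorem 6.1.** There is an absolute constant $c$ such that the following holds in each of the three semantics. If $\mathcal A$ has depth $d$, no go-between, and no isolated agent, then $\mathrm{MC}(\mathcal A)$ is in $(d+c)$-EXPTIME. If $d>c$, it is also $(d-c)$-EXPTIME-hard.

*Proof.* *Upper bound.* Follow a branch of the recursion in Proposition 5.8, starting from a cluster. The listener sets at successive hiding steps are nonempty and strictly decrease. Each is the coalition part of an unscripted group, by Lemma 5.1(3) or because it is a singleton. So at most $d$ hiding steps are nested.

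Measure a presentation by a number $N$ that bounds $|\mathit{Evt}_K|$, $2^m$, $\log|C|$, the number of labels, and the numbers of states of its nondeterministic automata. For basic presentations, $N$ is at most doubly exponential in the input. A product increases $N$ polynomially, since the number of agents is fixed.

In a hiding step, $|Q|\le2^{\mathrm{poly}(N)}$. The numbers of slots and exits, the new automata, and the logarithm of the number of commands are polynomial in $|Q|$ and $N$. Each level thus costs one exponential.

The MSO formulas used have bounded quantifier alternation, and their size is at most exponential in the measure of the presentations being built or used. Deciding them takes a constant number of further exponentials. This overhead does not affect $N$, so it does not accumulate.

*Lower bound.* In a hierarchical reachability game, $k$ players act simultaneously on a finite graph without dead ends, and Nature then picks a matching successor. Player $l$ recalls a sequence of observations $obs_l$, where $obs_{l+1}$ determines $obs_l$. For some constant $c'$ and all $k>c'$, deciding whether the players can force a target is $(k-c')$-EXPTIME-hard (Peterson and Reif 1979; Peterson, Reif, and Azhar 2001).

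Let $k=d-1$ and take groups that witness the depth. Choose listeners $j_l\in G_l\setminus G_{l+1}$ for $l\le k$, and a listener $o\in G_d$. Agent $o$ belongs to every $G_l$, while $j_l$ belongs exactly to $G_1,\dots,G_l$.

Agent $o$ stores the position and has one choice in each state. In each round, for $l=1,\dots,k$, it announces $obs_l$ on $G_l$ and then accepts an action on $G_l$. The round ends with a private event of $o$ that selects a successor. Agent $j_l$ has singleton choices when its action is due, and otherwise accepts everything. The other members of $G_1,\dots,G_k$ are bystanders, and the remaining agents are frozen.

In all three semantics, the outcomes are the infinite sequences of rounds. Agent $j_l$ sees the observations and actions of players $1,\dots,l$. Given the strategies, these are determined by its own observations. So the coalition can force $o$ into the target iff the players win the game. ∎

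### 6.2 Goals That See the Interleaving

A global formula can do the judge's work by itself. This phenomenon is known in other asynchronous models (Madhusudan and Thiagarajan 2002; Schewe and Finkbeiner 2006). For AMAS it takes the following form.

**Proposition 6.2.** Let $\mathcal A$ have no isolated agents, and let $|A|\ge2$. For arbitrary next-free LTL goals, model checking over $\mathcal A$ is undecidable in each of the three semantics.

*Proof.* Take $h_1,h_2$ as in Section 4.2, and put $h_t(\#)=\#$. Let two members $i,j$ spell words over $\Sigma\cup\{\#\}$ and $\Delta\cup\{\#\}$, using private events and singleton choices. Freeze the other agents. The propositions of $i$ and $j$ show the last letter and a bit that flips at each of their steps. Every outcome is infinite and changes its valuation at every step. On such paths, "next" can be expressed with "until" (Peled and Wilke 1997).

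Call an outcome *$t$-paced* if it starts with a step of $i$, and each letter $a$ of $i$ is followed by exactly $|h_t(a)|$ steps of $j$. Let $\theta_t$ say that, if the outcome is $t$-paced, then:

- $i$ starts with a letter of $\Sigma$ and eventually writes $\#$;
- each letter $a$ of $i$, up to and including the first $\#$, is followed by $h_t(a)$.

This is an LTL property. Every pair of words has exactly one $t$-paced interleaving, and it is an outcome in each semantics. Hence $\langle\!\langle A\rangle\!\rangle(\theta_1\wedge\theta_2)$ holds iff the instance has a solution. ∎

## 7 Conclusions

We have located the decidability frontier for distributed goals of asynchronous agents who recall their own events, on architectures without isolated agents. Deadlocks, reactiveness, and fairness change which formulas are true, but they do not move this frontier. Explicit control does move it, because a listener can link two other members in a way that a speaker cannot. Where no go-between exists, finite memory is enough, and the cost depends on how deeply the groups of listeners are nested.

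**Beyond distributed goals.** We leave open the case of arbitrary Boolean combinations of local LTL formulas. Lemma 5.7 preserves one parity condition together with any number of co-Büchi conditions, whereas such goals would need several parity conditions at once.

**Other issues.** Our decision procedure relies on agents recognizing the events that they own. It does not cover agents who recall only local states and cannot tell two of their events apart. We have also not tried to optimize the constant in Theorem 6.1.
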